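# Walsh functions, scrambled $(0,m,s)$-nets, and minimax error: a lower bound with the sharp constant for randomized integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiart and Wong showed that a scrambled $(0,m,s)$-net in base $b$ does at least as well as Monte Carlo on certain functions with geometrically decaying Walsh spectrum. We ask how much better any other method can do. We consider the real functions whose Walsh variance components are bounded above by a product of nonincreasing summable sequences. For $m\ge2$ we prove that every randomized algorithm with expected cost at most $n=b^m$ has worst-case mean square error at least $1-C\sqrt{(\ln n)/n}$ times that of the net. The constant $C$ is absolute, and the algorithm may be adaptive, nonlinear and biased. For geometric bounds this gives the minimal error along $n=b^m$ with its exact leading constant, when $b$ is a prime power and $s\le b+1$. For $s\ge b+2$ the minimal error asymptotically exceeds the same expression by at least a constant factor greater than one. Finally, for $b=2$ and $s\le3$, we show that a nonlinear method does beat the net if the geometric bounds are replaced by equalities.

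## 1. Introduction

### 1.1. History of the Problem

The variance of a scrambled net estimator of
$$I(f)=\int_{[0,1)^s}f(\mathbf z)\,d\mathbf z$$
depends on $f$ only through the numbers $\sigma^2_{\mathbf k}(f)$, which are sums of squared Walsh coefficients over blocks indexed by $\mathbf k\in\mathbb N^s$. This is due to Owen [9], who also obtained the rate $n^{-3}(\ln n)^{s-1}$ for smooth integrands [10].

Lemieux [6] and Wiart, Lemieux and Dong [15] used negative dependence to compare this variance with that of Monte Carlo at a fixed sample size. Wiart and Wong [16] made the comparison for functions with
$$\sigma_{\mathbf k}^2(f)=a^{r(\mathbf k)}x^{|\mathbf k|}\qquad(\mathbf k\ne\mathbf 0),\tag{1}$$
up to a constant factor. Here $0<x<1$, $|\mathbf k|=k_1+\dots+k_s$, and $r(\mathbf k)$ counts the nonzero coordinates of $\mathbf k$. They proved that a scrambled $(0,m,s)$-net is no worse than Monte Carlo when $a=(b-1)/b$, and conjectured the same for all $a\in[0,1]$. (Our $x$ is the $bx$ of their Theorem 18.)

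The variance of the net increases with each $\sigma^2_{\mathbf k}(f)$. So the value computed in [16] is also the worst-case error of the net on the class where (1) holds with "$\le$". It is natural to ask how far this value can be lowered by using other points, unequal weights, control variates, medians, adaptive sampling or sequential stopping.

Earlier optimality results for classes of this kind concern rates. Heinrich, Hickernell and Yue [4] proved that scrambled nets have the best possible order on Hilbert spaces of Haar series, in the worst-case, random-case and average-case settings. Ullrich [13] attained the optimal order on Sobolev spaces of mixed smoothness with a different method. Ye, Zhu and Pan [17] recently obtained nearly optimal rates with medians on a scale of Haar wavelet spaces that includes the case $a=1$ of our class. Such results leave at least a constant factor undetermined, and that factor may depend on $s$. Mathé [7] found the exact error of linear Monte Carlo methods on the unit ball of $L^2$, where no decay is assumed. We know of no earlier result that identifies the optimal constant among all randomized algorithms under a multivariate decay condition of this kind.

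We show that asymptotically nothing can be gained over the net. Let $R_n$ be the least worst-case mean square error of a randomized algorithm with expected cost at most $n$. Take the class in which $\sigma^2_{\mathbf k}(f)$ is bounded by a product of nonincreasing summable sequences. Such products include the right side of (1) throughout the range of the conjecture in [16]. Theorem 11 states that every scrambled $(0,m,s)$-net with $m\ge2$ satisfies
$$\Big(1-C\sqrt{\tfrac{\ln n}{n}}\Big)\sup_f\operatorname{Var}(\hat I_n(f))\ \le\ R_n\ \le\ \sup_f\operatorname{Var}(\hat I_n(f)),$$
where $C$ does not depend on the base, the dimension or the decay. One and the same estimator is therefore nearly minimax on all these classes, even against competitors that know the class.

Section 2 fixes notation, and Section 3 puts the variance of the net in a form suited to lower bounds. Section 4 constructs the hard integrands. In Section 5 we prove the inequality above. We also derive the leading constant for geometric decay in prime power bases and show that its formula is valid exactly up to dimension $b+1$. Section 6 gives two smaller classes on which the net can be beaten.

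### 1.2. The Use of Gaussian Integrands

The proof uses three classical ideas. Following Bakhvalov [1], we bound the worst-case error below by the average error on a random integrand. We take that integrand to be Gaussian, because conditional variances then do not depend on the observed values, which controls adaption and stopping [12, 14]. Following Pinsker [11], we shrink it slightly so that it lies in the class with high probability.

The obvious Gaussian integrand, for which (1) holds in expectation, does not work. For small $\mathbf k$ its component $\sigma_{\mathbf k}^2$ is a chi-square variable with few degrees of freedom, and slight shrinking does not keep it below the bound. The small blocks cannot simply be discarded either. They contribute nothing to the variance of the net, but Section 6 shows that an algorithm which knows them can do strictly better.

We therefore write the integrand as a sum of independent layers of white noise, one for each shape of elementary interval. We keep only the layers having more than $n$ intervals, and we add a random constant. The layers that remain are enough to force the full variance of the net on every algorithm, and they put little energy into the small blocks.

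Expansions with nonnegative coefficients over interval shapes were used for upper bounds in [15]. Sums over all shapes of one volume are standard in deterministic lower bounds (see [3]). For equal weights, the cell-counting inequality in Lemma 3 is familiar from the discrete discrepancy of designs [5].

## 2. Preliminaries

Throughout, $\mathbb N=\{0,1,\dots\}$, $b\ge2$ and $n\ge 1$ are integers, and inequalities between vectors are coordinatewise. Integrands are real, square integrable Borel functions on $[0,1)^s$. Our lower bounds use only step functions, so they do not rely on values taken on null sets.

### 2.1. Scrambled $(0,m,s)$-Nets

For $\mathbf k\in\mathbb N^s$, let $\mathcal J_{\mathbf k}$ be the partition of $[0,1)^s$ into the $b^{|\mathbf k|}$ elementary intervals $\prod_j[i_jb^{-k_j},(i_j+1)b^{-k_j})$. A set of $n=b^m$ points is a *$(0,m,s)$-net in base $b$* if each elementary interval of volume $b^{-m}$ holds exactly one of them.

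For $m\ge2$ this forces $s\le b+1$ [8, Corollary 4.21]. If $b$ is a prime power and $s\le b+1$, such nets exist for all $m$ [8, Chapter 4]. We write $\hat I_n(f)$ for the average of $f$ over a net after Owen's nested uniform scrambling. It is an unbiased estimator of $I(f)$.

### 2.2. Walsh Functions

Let $\operatorname{wal}_{\mathbf h}$, $\mathbf h\in\mathbb N^s$, be the base $b$ Walsh functions [2, Appendix A]. Put
$$L_{\mathbf k}=\{\mathbf h:\lfloor b^{k_j-1}\rfloor\le h_j<b^{k_j}\text{ for all }j\},\qquad d_{\mathbf k}=|L_{\mathbf k}|=(1-1/b)^{r(\mathbf k)}b^{|\mathbf k|},$$
and $\sigma_{\mathbf k}^2(f)=\sum_{\mathbf h\in L_{\mathbf k}}|\hat f(\mathbf h)|^2$.

The real functions in the span of $\{\operatorname{wal}_{\mathbf h}:\mathbf h\in L_{\mathbf k}\}$ form a space $W_{\mathbf k}$ of dimension $d_{\mathbf k}$, and $\sigma^2_{\mathbf k}(f)$ is the squared norm of the projection of $f$ onto it. The orthogonal sum $\bigoplus_{\mathbf l\le\mathbf k}W_{\mathbf l}$ has the orthonormal basis $\{b^{|\mathbf k|/2}1_J:J\in\mathcal J_{\mathbf k}\}$.

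We identify a quadrature rule with a real signed measure $q$ having finitely many atoms, and set $D_{\mathbf k}(q)=\sum_{\mathbf h\in L_{\mathbf k}}|\int\operatorname{wal}_{\mathbf h}dq|^2$. Such sums are unchanged by a change of orthonormal basis, so
$$\sum_{\mathbf l\le\mathbf k}D_{\mathbf l}(q)=b^{|\mathbf k|}\sum_{J\in\mathcal J_{\mathbf k}}q(J)^2.\tag{2}$$
In this notation Owen's variance formula ([9], see also [2, Chapter 13]) reads
$$\operatorname{Var}(\hat I_n(f))=\sum_{\mathbf k\ne\mathbf 0}\frac{D_{\mathbf k}(q)}{d_{\mathbf k}}\,\sigma_{\mathbf k}^2(f),\tag{3}$$
where $q$ gives mass $1/n$ to each point of the unscrambled net.

### 2.3. Randomized Algorithms

**Definition 1.** An *algorithm* $A$ draws a random seed and then evaluates $f$ at one node after another. Each node, each decision to stop, and the output $A(f)$ are measurable functions of the seed and the values seen so far. Let $N(f)$ be the number of evaluations. For a class $F$ of integrands, define
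$$R_n(F)=\inf_A\ \sup_{f\in F}\ \mathbb E\,(A(f)-I(f))^2,$$
where $A$ ranges over the algorithms with $\mathbb E N(f)\le n$ for all $f\in F$.

## 3. Decay Profiles and the Variance of the Net

We begin with the classes to be studied.

**Definition 2.** A *profile* is a family $w_{\mathbf k}=\prod_{j=1}^sw_j(k_j)$, where each $w_j\colon\mathbb N\to[0,\infty)$ is summable and $w_j(0)=1$. It is *monotone* if each $w_j$ is nonincreasing. We set
$$F(w)=\{f:\sigma^2_{\mathbf k}(f)\le w_{\mathbf k}\text{ for all }\mathbf k\ne\mathbf 0\}.$$
The *geometric profile* with parameters $a>0$ and $x\in(0,1)$ is $w_{\mathbf k}=a^{r(\mathbf k)}x^{|\mathbf k|}$.

The geometric profile is monotone when $ax\le1$. Multiplying all the bounds by one constant only rescales the errors.

Write $\lambda_{\mathbf k}=w_{\mathbf k}/d_{\mathbf k}=\prod_j\lambda_j(k_j)$, where $\lambda_j(0)=1$ and $\lambda_j(i)=w_j(i)/((b-1)b^{i-1})$ for $i\ge1$. Let
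$$p_{\mathbf k}=\prod_{j=1}^s\big(\lambda_j(k_j)-\lambda_j(k_j+1)\big).$$
For any family $\pi=(\pi_{\mathbf k})$ with $\sum|\pi_{\mathbf k}|b^{|\mathbf k|}<\infty$, define
$$\bar\pi_{\mathbf l}=\sum_{\mathbf k\ge\mathbf l}\pi_{\mathbf k},\qquad V_n(\pi)=\sum_{\mathbf k}\pi_{\mathbf k}\Big(\frac{b^{|\mathbf k|}}n-1\Big)_+ .$$

The family $p$ satisfies this summability condition, and telescoping gives $\bar p=\lambda$. If $w$ is monotone, then $p$ is the law of a random vector $\mathbf X$ with independent coordinates and $\mathbb P(X_j\ge i)=\lambda_j(i)$. For any profile and any rule $q$ of total mass one, (2) gives
$$\sum_{\mathbf l\ne\mathbf 0}\lambda_{\mathbf l}D_{\mathbf l}(q)=\sum_{\mathbf k}p_{\mathbf k}\Big(b^{|\mathbf k|}\sum_{J\in\mathcal J_{\mathbf k}}q(J)^2-1\Big).\tag{4}$$

**Lemma 3.** *If $q$ has at most $N\ge1$ atoms and total mass $Q$, then*
$$b^{|\mathbf k|}\sum_{J\in\mathcal J_{\mathbf k}}q(J)^2\ge Q^2\max\big(b^{|\mathbf k|}/N,\,1\big).$$
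*For the equal weight rule on a $(0,m,s)$-net and $N=b^m$, equality holds for all $\mathbf k$.*

*Proof.* The numbers $q(J)$ add up to $Q$, and at most $\min(N,b^{|\mathbf k|})$ of them are nonzero. The bound is therefore the Cauchy–Schwarz inequality. For a net, all $q(J)$ equal $b^{-|\mathbf k|}$ if $|\mathbf k|\le m$. If $|\mathbf k|>m$, then $N$ of them equal $1/N$ and the rest vanish. ∎

**Lemma 4.** *For any profile and any scrambled $(0,m,s)$-net,*
$$\sup_{f\in F(w)}\operatorname{Var}(\hat I_n(f))=V_n(p).$$
*The supremum is attained whenever $\sigma^2_{\mathbf k}(f)=w_{\mathbf k}$ for all $\mathbf k\neq\mathbf 0$.*

*Proof.* The coefficients in (3) are nonnegative, so such an $f$ maximizes the variance, and the maximum is the left side of (4). Now use the equality case of Lemma 3. ∎

**Remark.** Since $\sum_{\mathbf l\le\mathbf k}d_{\mathbf l}=b^{|\mathbf k|}$, we have $\sum_{\mathbf k\ne\mathbf 0}w_{\mathbf k}=\sum p_{\mathbf k}b^{|\mathbf k|}-1$. Suppose $w$ is monotone and $\sigma^2_{\mathbf k}(f)=w_{\mathbf k}$ for $\mathbf k\ne\mathbf 0$. Then $n-1$ times the covariance studied in [16] equals
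$$nV_n(p)-\sum_{\mathbf k\ne\mathbf 0}w_{\mathbf k}=1-\mathbb E\min(n,b^{|\mathbf X|})\le0 .$$
This confirms [16, Conjecture 20], by essentially the mechanism of [15]. We do not need this fact below.

**Lemma 5.** *Let $a>0$ and $x\in(0,1)$, and suppose $w_j(i)=ax^i$ for all $j$ and all $i\ge L$, where $L\geq1$. Then $V_{b^m}(p)\sim B_m$ as $m\to\infty$, where*
$$B_m=\frac{a^s}{(s-1)!}\Big(\frac{b-x}{b-1}\Big)^{s-1}\frac{x}{1-x}\;m^{s-1}\Big(\frac xb\Big)^m.\tag{5}$$

*Proof.* Call $\mathbf k$ *interior* if $\min_jk_j\ge L$. For interior $\mathbf k$,
$$p_{\mathbf k}=c_0(x/b)^{|\mathbf k|},\qquad c_0=\Big(\frac{a(b-x)}{b-1}\Big)^s,\tag{6}$$
and for all $\mathbf k$ we have $p_{\mathbf k}=O((x/b)^{|\mathbf k|})$. Among the $\binom{i+s-1}{s-1}$ vectors with $|\mathbf k|=i$, the proportion of interior ones tends to one as $i\to\infty$. Dominated convergence, with a majorant $O((1+j)^{s-1}x^j)$, gives
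$$\frac{V_{b^m}(p)}{m^{s-1}(x/b)^m}\to\frac{c_0}{(s-1)!}\sum_{j\ge1}\Big(\frac xb\Big)^j(b^j-1)=\frac{c_0}{(s-1)!}\cdot\frac{x(b-1)}{(1-x)(b-x)}.\qquad∎$$

These formulas already settle the case of linear methods.

**Proposition 6.** *Let $w$ be monotone. Let $A(f)=\int f\,dq$, where $q$ is a random rule with at most $n$ atoms, chosen independently of $f$. Then*
$$\sup_{f\in F(w)}\mathbb E(A(f)-I(f))^2\ge V_n(p).$$
*Suppose also that $n=b^m$ and that $p_{\mathbf k}>0$ whenever $|\mathbf k|=m$. Then equality forces $q$ to be, almost surely, the equal weight rule on a $(0,m,s)$-net.*

*Proof.* The class contains all constants, so the supremum is infinite unless $q$ has mass one almost surely. Let $g=\sum\pm\sqrt{\lambda_{\mathbf l}}\,\varphi$ with independent fair signs, where $\varphi$ runs through orthonormal bases of the spaces $W_{\mathbf l}$ with $0<|\mathbf l|\le H$. Then $g\in F(w)$, and the average squared error on $g$ is $\mathbb E\sum_{0<|\mathbf l|\le H}\lambda_{\mathbf l}D_{\mathbf l}(q)$. Let $H\to\infty$ and apply (4) and Lemma 3.

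In the case of equality, Cauchy–Schwarz is almost surely tight for every $\mathbf k$ with $|\mathbf k|=m$. So each elementary interval of volume $1/n$ has mass $1/n$. Since there are at most $n$ atoms, each such interval contains exactly one. ∎

## 4. Employing Gaussian Integrands

Let $\pi\ge0$ have finite support and let $T>0$. With independent standard normal variables $\xi$ and $\xi_{\mathbf k,J}$, define the random step function
$$g=\sqrt T\,\xi+\sum_{\mathbf k}\sqrt{\pi_{\mathbf k}b^{|\mathbf k|}}\sum_{J\in\mathcal J_{\mathbf k}}\xi_{\mathbf k,J}1_J.\tag{7}$$
We run an algorithm on $g$ with an independent seed. Let $\mathcal G$ be the $\sigma$-field generated by the seed and all observed values.

**Lemma 7.**

(i) *For $\mathbf l\ne\mathbf 0$, the variable $\sigma^2_{\mathbf l}(g)$ has the law of $\bar\pi_{\mathbf l}\chi^2_{d_{\mathbf l}}$.*

(ii) *On the event that the algorithm stops after $N$ evaluations, the law of $I(g)$ given $\mathcal G$ is normal. Its variance $v$ satisfies $v\ge T$ if $N=0$, and otherwise*
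$$v\ge\frac{T\,V_N(\pi)}{T+V_N(\pi)}.$$

*Proof.* The term of (7) with index $\mathbf k$ is $\sqrt{\pi_{\mathbf k}}$ times a standard Gaussian vector in $\bigoplus_{\mathbf l\le\mathbf k}W_{\mathbf l}$. These terms are independent, which gives (i).

For (ii), fix the seed. Given the first $i$ values, the decision to stop and the next node are determined. By induction on $i$, the conditional law of $g$ is thus the Gaussian law obtained by treating the nodes used so far as fixed in advance (compare [12, Chapter 6]). Hence $v$ is the minimum of $\operatorname{Var}(I(g)-\int g\,dq)$ over fixed signed measures $q$ on those nodes.

If $q$ has mass $Q$, this variance equals
$$T(1-Q)^2+\sum_{\mathbf k}\pi_{\mathbf k}\Big(b^{|\mathbf k|}\sum_{J\in\mathcal J_{\mathbf k}}q(J)^2-2Q+1\Big).$$
For $N=0$ we have $q=0$, and this is at least $T$. For $N\ge1$, Lemma 3 bounds the bracket below by $Q^2(b^{|\mathbf k|}/N-1)_++(1-Q)^2$. The variance is therefore at least $T(1-Q)^2+Q^2V_N(\pi)$, and minimizing over $Q$ finishes the proof. ∎

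The next step accounts for random stopping and for the chance that $g$ falls outside the class.

**Proposition 8.** *Suppose that $\pi\ge0$ has finite support and vanishes unless $b^{|\mathbf k|}>n$. Let $\delta=\mathbb P(g\notin F(w))$, which does not depend on $T$. Then*
$$R_n(F(w))\ge\big(1-(n+2)\sqrt{3\delta}\,\big)V_n(\pi).$$

*Proof.* We may assume $\pi\ne0$. Put
$$\alpha=\sum\pi_{\mathbf k}b^{|\mathbf k|},\quad\beta=\sum\pi_{\mathbf k},\quad V=V_n(\pi)=\frac\alpha n-\beta,\quad\kappa=\frac\alpha{n^2},\quad M=V+\kappa n.$$
Since $b^{|\mathbf k|}\ge n+1$ on the support of $\pi$, we have $V\ge\alpha/(n(n+1))$ and so $M\le(n+2)V$. For every $N\ge1$,
$$V_N(\pi)+\kappa N\ge\frac\alpha N+\frac{\alpha N}{n^2}-\beta\ge\frac{2\alpha}n-\beta=M.$$
We claim that, whenever the algorithm stops,
$$v+\kappa N\ge M_T:=\frac{TM}{T+M}.$$
If $N=0$ or $V_N(\pi)\ge M$, Lemma 7 gives $v\ge M_T$. Otherwise it gives $v\ge TV_N(\pi)/(T+M)$, and the claim follows from the preceding display.

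Every normal variable $Z$, centered or not, satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Cauchy–Schwarz, every event $E$ of probability $1-\eta$ therefore satisfies
$$\mathbb E[Z^21_E]\ge(1-\sqrt{3\eta})_+\operatorname{Var}(Z).$$

Let $A$ have expected cost at most $n$ and mean square error at most $R$ on $F=F(w)$. Apply the last inequality conditionally on $\mathcal G$, with $Z=A(g)-I(g)$, $E=\{g\in F\}$ and $\eta=\mathbb P(g\notin F\mid\mathcal G)$. As $1-\eta\ge(1-\sqrt{3\eta})_+$, we get
$$\mathbb E\big[(Z^2+\kappa N)1_E\mid\mathcal G\big]\ge M_T(1-\sqrt{3\eta})_+ .$$
This also holds on $\{N=\infty\}$. Indeed $A$ stops almost surely on each member of $F$, so $\eta=1$ almost surely on that event.

Taking expectations and using Fubini's theorem and Jensen's inequality gives
$$R+\kappa n\ge M_T\big(1-\sqrt{3\,\mathbb P(g\notin F)}\big).\tag{8}$$
Letting $T\to\infty$ yields $R\ge V-M\sqrt{3\delta}$, and $M\le(n+2)V$. ∎

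If the decay condition is only imposed on average, there is no loss at all.

**Corollary 9.** *Let $w$ be monotone. Consider all random integrands $g$, independent of the seed, with $\mathbb E\sigma^2_{\mathbf k}(g)\le w_{\mathbf k}$ for $\mathbf k\ne\mathbf 0$. If $A$ has expected cost at most $n$ on each of them, then*
$$\sup_g\mathbb E(A(g)-I(g))^2\ge V_n(p).$$
*A scrambled $(0,m,s)$-net with $n=b^m$ attains equality.*

*Proof.* Let $\pi$ be the restriction of $p$ to a finite subset of $\{b^{|\mathbf k|}>n\}$. By Lemma 7(i), the integrand (7) satisfies $\mathbb E\sigma^2_{\mathbf l}(g)=\bar\pi_{\mathbf l}d_{\mathbf l}\le w_{\mathbf l}$. The previous proof, with $E$ the whole sample space, bounds the supremum below by $V_n(\pi)$. Now enlarge the subset. The statement about nets follows from (3) and Lemma 4. ∎

**Remark.** The average case is formulated in [16, Lemma 14] through the mean function of the measure. Second moments are needed instead, because the covariance is quadratic in the integrand. For example, $\pm f$ with a fair random sign has mean function zero but the same average covariance as $f$.

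It remains to find conditions under which $\delta$ is small, uniformly in the base and the dimension.

**Lemma 10.** *For each $K\ge2$ there is a constant $C_K$ with the following property. Let $s\le Kb$, $n\ge2$ and $b^m\le n<b^{m+1}$. Suppose that $\pi\ge0$ vanishes for $|\mathbf k|\le m$ and that, for all $\mathbf l\neq\mathbf 0$,*

(a) $\bar\pi_{\mathbf l}\le\lambda_{\mathbf l}$;

(b) $\bar\pi_{\mathbf l}\le\min\{1-1/K,\ K(2/3)^{m-|\mathbf l|}\}\,\lambda_{\mathbf l}$ *whenever* $b^{|\mathbf l|}\le n/K$.

*Then $R_n(F(w))\ge\big(1-C_K\sqrt{(\ln n)/n}\,\big)V_n(\pi)$.*

*Proof.* The hypotheses survive truncation of $\pi$, so by monotone convergence we may assume finite support. It suffices to treat $n\ge n_0(K)$, since a large $C_K$ makes the claim trivial for smaller $n$. Define $\varepsilon>0$ by
$$\varepsilon^2=8\cdot4^KK(K+7)\,\frac{\ln n}n,$$
and take $n_0\ge3$ so large that $\varepsilon\le1$.

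Form (7) with $\pi/(1+\varepsilon)$ in place of $\pi$, and put $\delta_{\mathbf l}=\mathbb P(\sigma^2_{\mathbf l}(g)>w_{\mathbf l})$. We use Lemma 7(i) and the Chernoff bound
$$\mathbb P(\chi_d^2>\tau d)\le e^{-d\phi(\tau)/2},\qquad\phi(\tau)=\tau-1-\ln\tau\quad(\tau\ge1).$$
Since $(1-1/b)^b\ge1/4$, we have $d_{\mathbf l}\ge4^{-K}b^{|\mathbf l|}$. The number of $\mathbf l$ with $b^{|\mathbf l|}=y$ is at most $s^{|\mathbf l|}\le y^{K+1}$.

*Large blocks.* Let $y=b^{|\mathbf l|}>n/K$. Then $y(\ln n)/n\ge(\ln y)/K$. This is immediate for $y<n$, and for $y\ge n$ it holds because $y/\ln y$ increases on $[3,\infty)$. By (a) and $\phi(1+\varepsilon)\ge\varepsilon^2/4$,
$$\delta_{\mathbf l}\le\exp(-4^{-K}y\varepsilon^2/8)\le y^{-K-7}.$$
These blocks contribute at most $\sum_{y>n/K}y^{-6}=O_K(n^{-5})$ in total, where the sum is over integers.

*Small blocks.* Let $\mathbf l\neq\mathbf 0$ and $b^{|\mathbf l|}\le n/K$, and let $\tau$ be the reciprocal of the minimum in (b). The function $\phi(\tau)/\tau$ is positive and increasing on $(1,\infty)$, and $\tau\ge K/(K-1)$. So for some $c=c(K)>0$,
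$$\delta_{\mathbf l}\le\exp\big(-c\,b^{|\mathbf l|}(3/2)^{m-|\mathbf l|}\big)\le\exp\big(-c\,b\,(3/2)^{m-1}\big).$$
There are at most $n^{K+2}$ such blocks. Moreover,
$$\frac{b(3/2)^{m-1}}{\ln n}\ge\frac b{\ln b}\cdot\frac{(3/2)^{m-1}}{m+1}.$$
Both factors on the right are bounded away from zero, and $n<b^{m+1}$ forces $\max(b,m)\to\infty$ as $n\to\infty$. The right side thus tends to infinity with $n$, uniformly in $b$. Hence the small blocks also contribute $O_K(n^{-5})$.

For $n\ge n_0(K)$ we conclude that $\delta\le\sum_{\mathbf l\neq\mathbf 0}\delta_{\mathbf l}\le n^{-4}$. Proposition 8 then gives
$$R_n(F(w))\ge\frac{1-4/n}{1+\varepsilon}\,V_n(\pi),$$
which implies the claim. ∎

## 5. The Minimax Error

We can now prove the main result.

**Theorem 11.** *For each $\Lambda\ge1$ there is a constant $C(\Lambda)$ such that*
$$R_n(F(w))\ge\Big(1-C(\Lambda)\sqrt{\tfrac{\ln n}n}\Big)V_n(p)$$
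*for all $b\ge2$, $s\le\Lambda b$, $n\ge2$ and all monotone profiles $w$.*

*In particular, there is an absolute constant $C$ such that every scrambled $(0,m,s)$-net with $m\ge2$ and every monotone profile satisfy, with $n=b^m$,*
$$\Big(1-C\sqrt{\tfrac{\ln n}n}\Big)\sup_{f\in F(w)}\operatorname{Var}(\hat I_n(f))\le R_n(F(w))\le\sup_{f\in F(w)}\operatorname{Var}(\hat I_n(f)).$$

*Proof.* Let $b^m\le n<b^{m+1}$, and let $\pi$ be the restriction of $p$ to $\{|\mathbf k|>m\}$. Then $V_n(\pi)=V_n(p)$, and condition (a) of Lemma 10 holds. For (b), we may assume $\lambda_{\mathbf l}>0$. Then $\bar\pi_{\mathbf l}=\rho_{\mathbf l}\lambda_{\mathbf l}$ with
$$\rho_{\mathbf l}=\mathbb P(|\mathbf X|>m\mid\mathbf X\ge\mathbf l).$$

Conditionally on $\mathbf X\ge\mathbf l$, the variables $Y_j=X_j-l_j$ are independent. Monotonicity of $w_j$ gives
$$\mathbb P(Y_j\ge i)=\frac{\lambda_j(l_j+i)}{\lambda_j(l_j)}\le\frac1{(b-1)b^{i-1}}\qquad(i\ge1).$$
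It follows that
$$\mathbb E(3/2)^{Y_j}\le1+\frac1{2(b-1)}\sum_{i\ge1}\Big(\frac3{2b}\Big)^{i-1}\le1+\frac4b,$$
and Markov's inequality yields
$$\rho_{\mathbf l}\le e^{4\Lambda}(2/3)^{m+1-|\mathbf l|}.\tag{9}$$

We also need $\rho_{\mathbf l}$ to stay away from one when $b^{|\mathbf l|}\le n/K$. In that case $|\mathbf l|\le m$. If $b\ge3$, then
$$1-\rho_{\mathbf l}\ge\mathbb P(Y_1=\dots=Y_s=0)\ge\Big(1-\frac1{b-1}\Big)^s\ge4^{-s/(b-1)}\ge8^{-\Lambda}.$$
If $b=2$, then $m+1-|\mathbf l|>\log_2K$, and (9) gives $\rho_{\mathbf l}\le1/2$ once $K$ is large in terms of $\Lambda$. So Lemma 10 applies with a $K$ depending only on $\Lambda$, which proves the first claim.

A net with $m\ge2$ has $s\le b+1\le2b$. The second claim therefore follows from Lemma 4, with $C=C(2)$. ∎

**Remark.** The two-sided bound also holds for the first $n=\ell b^m$ points of a scrambled $(0,s)$-sequence, where $1\le\ell<b$ and $m\ge 2$. These points are equidistributed over $\mathcal J_{\mathbf k}$ for $|\mathbf k|\le m$, and they lie in distinct intervals for $|\mathbf k|>m$. So they too give equality in Lemma 3.

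For geometric decay we obtain the leading constant and the range of dimensions in which its formula is valid. Part (ii) does not follow from the nonexistence of nets alone, since arbitrary algorithms are allowed and only the limit is considered.

**Theorem 12.** *Fix $b$, $s$, $a>0$ and $x\in(0,1)$. Let $w$ be the geometric profile and let $B_m$ be given by (5).*

(i) *If $b$ is a prime power and $s\le b+1$, then $R_{b^m}(F(w))\sim B_m$ as $m\to\infty$. Scrambled $(0,m,s)$-nets attain this asymptotic value.*

(ii) *If $s\ge b+2$, then $\liminf_{m\to\infty}R_{b^m}(F(w))/B_m>1$.*

*Proof.* The upper bound in (i) follows from Lemmas 4 and 5.

For the lower bounds we pass to the smaller profile given by $\tilde w_j(0)=1$ and $\tilde w_j(i)=\min(ax^i,x^{i/2})$ for $i\ge1$. It satisfies $\tilde w_j(i+1)\le\sqrt x\,\tilde w_j(i)$ for all $i\geq0$, so it is monotone. It also equals $ax^i$ from some index $L$ on. From here on $p$, $\lambda$ and $\rho$ refer to $\tilde w$, and $n=b^m$. Since $F(\tilde w)\subseteq F(w)$, Theorem 11 and Lemma 5 complete the proof of (i).

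For (ii) we move weight from the layers with $|\mathbf k|=m+2$ to those with $|\mathbf k|=m+1$. With $c_0$ as in (6), put
$$\theta=(1-\sqrt x)^s,\qquad t=\frac\theta s\,c_0(x/b)^{m+2}.$$
Let $\pi_{\mathbf k}=0$ for $|\mathbf k|\le m$, and for $|\mathbf k|>m$ let
$$\pi_{\mathbf k}=\begin{cases}p_{\mathbf k}+st&\text{if $\mathbf k$ is interior and }|\mathbf k|=m+1,\\ p_{\mathbf k}-t&\text{if $\mathbf k$ is interior and }|\mathbf k|=m+2,\\ p_{\mathbf k}&\text{otherwise.}\end{cases}$$
By (6), $0\le\pi_{\mathbf k}\le(1+\theta)p_{\mathbf k}$. We check the conditions of Lemma 10.

Suppose $|\mathbf l|\ge m+1$. A term of the sum $\bar\pi_{\mathbf l}$ has been increased only if $\mathbf l$ is interior and $|\mathbf l|=m+1$. The $s$ vectors obtained by adding one to a coordinate of $\mathbf l$ are then interior too, and their decreases cancel the increase. Thus $\bar\pi_{\mathbf l}\le\lambda_{\mathbf l}$.

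Suppose $|\mathbf l|\le m$. In the notation of the previous proof we have $\mathbb P(Y_j\ge1)\le\sqrt x$, so $\rho_{\mathbf l}\le1-\theta$. Together with (9) for $\Lambda=s$, this gives
$$\bar\pi_{\mathbf l}\le(1+\theta)\rho_{\mathbf l}\lambda_{\mathbf l}\le\min\{1-\theta^2,\ 2e^{4s}(2/3)^{m-|\mathbf l|}\}\,\lambda_{\mathbf l}.$$

Lemma 10 therefore applies with $K$ independent of $m$, and $R_n(F(w))\ge(1-o(1))V_n(\pi)$. The number $\nu_i$ of interior vectors with $|\mathbf k|=i$ is asymptotic to $i^{s-1}/(s-1)!$. Hence
$$V_n(\pi)-V_n(p)=t\big(s(b-1)\nu_{m+1}-(b^2-1)\nu_{m+2}\big)\sim t\,(b-1)(s-b-1)\frac{m^{s-1}}{(s-1)!}.$$
For $s\ge b+2$ the last expression is a fixed positive multiple of $B_m$. Since $V_n(p)\sim B_m$, this proves (ii). ∎

**Remark.** Theorem 12 remains true if $|I(f)|\le1$ is added to the definition of the class. The proof of (8) applies to this smaller class without change. For $n=b^m$ and the families $\pi$ used above, we have $\beta\le V$ and $M\le3V=O(1/n)$. Take $T=n^{-1/2}$. Then $M_T\sim M$, and $I(g)$ has mean zero and variance $T+\beta\to0$. So $g$ still lies in the class with probability tending to one, and (8) gives $R\ge(1-o(1))V$.

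For $a=1$ and $x=b^{-2\gamma}$, this smaller class is the unit ball of the Haar wavelet space $\mathcal H_{\mathrm{wav},\gamma,s,2,\infty}$ in the notation of [17].

## 6. Two Classes on Which the Net Can Be Beaten

Both classes below are subsets of $F(w)$ defined through the numbers $\sigma^2_{\mathbf k}(f)$ alone. They show that the optimality of the net is not automatic for classes of that kind. The first example shows that "$\le$" in Definition 2 cannot be replaced by the equality (1).

**Proposition 13.** *Let $b=2$, $s\le3$, $a>0$ and $x\in(0,1)$. There are algorithms using $2^m+O(m)$ evaluations whose mean square error is at most $(x^s+o(1))B_m$, uniformly over all real $f$ satisfying (1). For each such $f$, the scrambled $(0,m,s)$-net has variance $(1+o(1))B_m$.*

*Proof.* The second claim follows from Lemmas 4 and 5.

For $\mathbf 0\ne\mathbf k\in\{0,1\}^s$ we have $L_{\mathbf k}=\{\mathbf k\}$, so (1) says that $\hat f(\mathbf k)=\pm\sqrt{w_{\mathbf k}}$. If $\mathbf U,\mathbf U'$ are independent and uniform, then $(f(\mathbf U)-f(\mathbf U'))\operatorname{wal}_{\mathbf k}(\mathbf U)$ has mean $\hat f(\mathbf k)$ and second moment $2\sum_{\mathbf l\ne\mathbf 0}w_{\mathbf l}$. By Chebyshev's inequality, the average of a fixed number of copies has the correct sign with probability at least $3/4$. Majority votes over $O(m)$ such averages therefore find all these coefficients exactly, except with probability $o(B_m)$.

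Next choose $\mathbf z$ uniformly from $\{0,\frac12\}^s$ and put $f_{\mathbf z}(\mathbf u)=f(\mathbf z+\mathbf u/2)$. Then
$$I(f)=I(f_{\mathbf z})-\sum_{\mathbf 0\ne\mathbf k\in\{0,1\}^s}\hat f(\mathbf k)\operatorname{wal}_{\mathbf k}(\mathbf z).$$
The algorithm outputs the right side, with $\hat I_n(f_{\mathbf z})$ in place of $I(f_{\mathbf z})$, where $n=2^m$, and with the estimated signs. Wrong signs cause a bounded error, whose mean square is $o(B_m)$.

The average of $\sigma^2_{\mathbf k}(f_{\mathbf z})$ over $\mathbf z$ is the sum of $\sigma^2_{\mathbf l}(f)$ over all $\mathbf l$ with $(l_j-1)_+=k_j$ for every $j$. This sum equals
$$(1+ax)^s\Big(\frac{ax}{1+ax}\Big)^{r(\mathbf k)}x^{|\mathbf k|}.$$
Apply (3) and Lemmas 4 and 5, with $ax/(1+ax)$ in place of $a$. They give $\mathbb E(\hat I_n(f_{\mathbf z})-I(f_{\mathbf z}))^2\sim x^sB_m$. The triangle inequality in $L^2$ combines the two errors. ∎

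The extra evaluations do not explain the gain. For a monotone profile, replacing $n=2^m$ by $2^m+O(m)$ lowers $V_n(p)$ by at most a factor $1-o(1)$.

The second example shows that the components depending on fewer than $s$ variables are also needed, although they do not affect the order of the net's variance.

**Proposition 14.** *Let $b$ be a prime power, $2\le s\le b+1$, and let $w$ be a geometric profile. Let $F^\circ$ consist of those $f\in F(w)$ with $\sigma^2_{\mathbf k}(f)=0$ whenever $0<r(\mathbf k)<s$. Then $R_{b^m}(F^\circ)=O((x/b)^m)$, while the worst-case variance of a scrambled $(0,m,s)$-net on $F^\circ$ has order $m^{s-1}(x/b)^m$.*

*Proof.* For $f\in F^\circ$ we have $\int_0^1f(u,\mathbf y)\,du=I(f)$ for almost every $\mathbf y\in[0,1)^{s-1}$. Draw one uniform $\mathbf y$, and integrate in $u$ by stratified sampling with $n=b^m$ equal strata. The mean square error is
$$n^{-1}\sum_{k_1>m}\sigma^2_{\mathbf k}(f)=O((x/b)^m).$$

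For the net, (2) and Lemma 3 give $D_{\mathbf k}(q)=0$ for $0<|\mathbf k|\le m$ and $D_{\mathbf k}(q)=b-1$ for $|\mathbf k|=m+1$. By (3), its worst-case variance on $F^\circ$ is at least $\binom m{s-1}(b-1)a^s(x/b)^{m+1}$. Lemmas 4 and 5 give an upper bound of the same order. ∎

## 7. Conclusions and Future Work

When the decay condition of Wiart and Wong is read as an upper bound, the variance they computed is essentially the best that any method can guarantee. For monotone profiles it is exactly optimal among linear rules and in the average case. Among all randomized algorithms it is optimal up to a factor $1-O(\sqrt{(\ln n)/n})$, uniformly over all nets with $m\ge2$.

Three questions are not answered here. First, we do not know the true size of the relative gap in Theorem 11, or whether it can vanish for $s\ge2$. Second, Theorem 12(ii) rules out the constant in (5) for $s\ge b+2$ but does not identify the correct one. Third, the choice $a=(b-1)/b$ in [16] comes from a condition on individual Walsh coefficients. The corresponding class, in which $|\hat f(\mathbf h)|^2\le\lambda_{\mathbf k}$ for all $\mathbf h\in L_{\mathbf k}$ and $\mathbf k\ne\mathbf 0$, is much smaller than $F(w)$, and our concentration argument does not apply to it. It would be interesting to know whether the net attains the sharp constant there too.
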